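# Locality in Index Coding for Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally decodable index code may save transmissions by making its receivers query more symbols than they demand. If a problem with $N$ receivers has min-rank $N-1$ and its shortest directed cycle has length $g\ge3$, the best scalar linear code is known to need exactly $g-2$ extra queries to save one transmission. We ask whether large girth still forces a high price when many transmissions are saved, and show that it does not. For every $g\ge 3$ and every message length $M$, there are problems of girth at least $g$ with linear codes in which each receiver queries only $M+1$ symbols and the rate is an arbitrarily small fraction of $N$. Over all problems of girth at least $g$ and all codes of message length $M$, linear or not, the infimum of the rate per receiver at average locality at most $r$ is exactly $\max\{0,1-M(r-1)\}$. We also locate the scale at which girth begins to matter. With message length unrestricted, the least price per saved transmission among $N$-receiver problems of girth at least $g$ tends to zero if $g=o(\log N)$, and to infinity if $g/(\log N\log\log N)\to\infty$. For scalar codes, the least number of extra queries with which some problem of girth at least $g$ saves $k$ transmissions is $k+gk/\log k$, up to a factor $O(\log\log k)$.

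## I. Introduction

In index coding [1], [2], a transmitter uses the side information of its receivers to serve them all with fewer transmissions than there are messages. A receiver may then have to read many coded symbols to recover one message. *Locally decodable index codes* [3], [4] limit this burden. The *locality* of a receiver is the number of symbols it queries per symbol it demands.

Haviv and Langberg [3] studied local decoding on random graphs, and Karmoose et al. [5] related it to privacy. Natarajan, Krishnan and Lalitha [4] found the optimal rate at locality one. Their result implies that, without directed cycles of length two, every saving must be paid for with extra queries. Natarajan, Dau, Krishnan and Lalitha [6], [7] computed this price in two cases. If the min-rank is $N-1$ and the shortest directed cycle has length $g\ge3$, the best scalar linear code of length $N-1$ makes $g-2$ extra queries. On the directed $g$-cycle, vector linear codes likewise pay $g-2$ extra queries per symbol saved.

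In both cases the price is set by the *girth* $g$, and at most one transmission is saved. It is natural to ask what girth forces in general. *If there is no directed cycle shorter than $g$, how few extra queries can pay for each saved transmission?* To our knowledge this has not been considered.

Large savings without short cycles are known when locality is ignored. Gadouleau and Riis [8] obtain them from strong powers of a directed cycle. The corresponding $a$-fold product of the cycle code has rate $(1-1/g)^aN$ and locality $2^a$, so halving the rate this way takes locality exponential in $g$. Low-rank matrices that avoid certain short cycles of non-zero entries were constructed by Codenotti, Pudlák and Resta [9].

We show that, for message length $M$, the infimum of the price is exactly $1/M$ for every $g\ge3$. On suitable problems, one extra symbol per receiver removes almost the entire broadcast (Section IV). That construction needs a very large number of receivers. With two extra symbols, over a field of size at least $M+2$, the girth can be any $o(\log N)$ (Section IV-C). We then find the least cost of $k$ saved transmissions for scalar codes, asymptotically when $g=o(\log k)$ and within a factor $O(\log\log k)$ in general (Section V). We do not close this last gap.

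The lower bounds hold for every problem of the given girth and include non-linear codes. The upper bounds are attained on problems that we construct. The main new tool is a theorem on surrounding every vertex of a bounded-degree graph with a "fence" without creating short directed cycles (Section III).

*Notation:* We write $[N]=\{1,\dots,N\}$, and $\mathbb F_q$ for the field with $q$ elements. Logarithms are to base 2 unless marked, and $\Lambda(x)=\log(4x)\log\log(4x)$ for $x\ge1$. For weights $w_i$, we put $w(F)=\sum_{i\in F}w_i$. A *geodesic* is a shortest path between its ends.

## II. System Model & Preliminaries

Let $\mathcal A$ be a finite alphabet with at least two letters. Receiver $i\in[N]$ demands $\mathbf x_i=(x_{i,1},\dots,x_{i,M})\in\mathcal A^M$ and knows $\mathbf x_j$ for $j\in K_i\subseteq[N]\setminus\{i\}$. The side information graph $G$ has an arc $(i,j)$ whenever $j\in K_i$. It has *girth at least $g$* if it has no directed cycle of length less than $g$. A *feedback set* is a set of vertices meeting every directed cycle.

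An index code maps the messages to a codeword $\mathbf c\in\mathcal A^\ell$. Receiver $i$ queries the symbols indexed by a fixed set $R_i\subseteq[\ell]$, and must always recover $\mathbf x_i$ from these and its side information. The code is *scalar* if $M=1$. It is *linear* if $\mathcal A=\mathbb F_q$ and the encoder is linear. The *query graph* is the bipartite graph joining each receiver $i$ to the symbols in $R_i$.

The rate is $\beta=\ell/M$, and the locality of receiver $i$ is $r_i=|R_i|/M$. The locality of the code is $\max_i r_i$, and its average locality is $r_{\rm avg}=\sum_ir_i/N$. We define the *saving* and the *overhead* by
$$\sigma=N-\beta,\qquad E=\sum_{i\in[N]}(r_i-1)=N(r_{\rm avg}-1).$$
When $\sigma>0$, the *price* $E/\sigma$ is the number of extra symbols queried per symbol saved. Adding a receiver with no side information, and sending its message uncoded, changes none of $\sigma$, $E$ and the girth.

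**Example 1** (The cycle code of [6])**.** On the directed $g$-cycle, send $x_1+x_2,\dots,x_1+x_g$. Two receivers query one symbol and the rest query two. Thus $\sigma=1$ and $E=g-2$.

We will use the local form of the acyclic subgraph bound of [2].

**Lemma 1.** *If $S\subseteq[N]$ induces an acyclic subgraph of $G$, then $|\bigcup_{i\in S}R_i|\ge M|S|$. In particular, $r_i\ge1$ for all $i$.*

*Proof.* Fix the messages outside $S$. From the symbols in $\bigcup_{i\in S}R_i$, the messages in $S$ can be decoded one at a time in reverse topological order. So these symbols take at least $|\mathcal A|^{M|S|}$ values. ∎

## III. Structure of Index Codes for Large Girth

Section III-A derives the lower bounds on overhead. Section III-B supplies the two graph-theoretic facts behind our constructions.

### A. Bounds for arbitrary index codes

**Lemma 2.** *If $G$ has girth at least 3, every code of message length $M$ satisfies $\sigma\le ME$.*

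*Proof.* Let $I=\{i:|R_i|=M\}$. Any two vertices induce an acyclic subgraph. By Lemma 1 the sets $R_i$, $i\in I$, are therefore disjoint, as in [4], and so $\beta\ge|I|$. Each receiver outside $I$ contributes at least $1/M$ to $E$. Hence $ME\ge N-|I|\ge\sigma$. ∎

Following [6], let $\mathcal S_i$ be the set of symbols queried by receiver $i$ alone. Call a code *reduced* if every symbol is queried and $|\mathcal S_i|\le M$ for all $i$.

Any code can be reduced without increasing $\ell$ or $E$. First delete the unqueried symbols. Then, whenever $|\mathcal S_i|>M$, replace the symbols of $\mathcal S_i$ by the $M$ symbols of $\mathbf x_i$, and let receiver $i$ query these while keeping its other queries.

**Lemma 3.** *For a reduced code, the non-negative weights $w_i=1-|\mathcal S_i|/M$ satisfy*
$$w([N])\le E+2\sigma,\qquad w(F)\ge\sigma\ \text{ for every feedback set }F.$$

*Proof.* The first inequality is the double count of [6, Lemma 1]. Symbols outside $\bigcup_i\mathcal S_i$ are queried at least twice, so
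$$M(N+E)=\sum_i|R_i|\ge2\ell-\sum_i|\mathcal S_i|=M\bigl(N-2\sigma+w([N])\bigr).$$
For the second, the receivers outside $F$ query at least $M(N-|F|)$ symbols, by Lemma 1. None of these lies in $\mathcal S_i$ for $i\in F$. Thus $\ell\ge M(N-|F|)+\sum_{i\in F}|\mathcal S_i|=M(N-w(F))$. ∎

**Remark 1.** If $G$ has $g\ge3$ pairwise disjoint feedback sets, Lemma 3 gives $E\ge(g-2)\sigma$ for all codes. The vertices of a directed $g$-cycle form such sets, which explains the price found in [6]. Girth alone does not supply them.

For general graphs we use the following theorem of Seymour [10], which was applied to saved transmissions, without locality, in [11].

*There is an absolute constant $C\ge1$ such that, if $t\ge1$ and every fractional packing of directed cycles in a digraph with unit vertex capacities has value at most $t$, then the digraph has a feedback set of size at most $Ct\Lambda(t)$.*

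We need a weighted form. Let $G$ have girth at least $g$, and let $u_i$ be non-negative integers with $u([N])\le gt$, where $t\ge1$. Then
$$u(F)\le Ct\Lambda(t)\quad\text{for some feedback set }F\text{ of }G.\tag{1}$$
To see this, replace each vertex $i$ by $u_i$ copies, joining copies whenever the originals are joined. The new digraph has girth at least $g$ and at most $gt$ vertices, so its fractional packings have value at most $t$. Take the feedback set $F'$ given by Seymour's theorem, and let $F$ consist of the vertices with no copy outside $F'$. A directed cycle avoiding $F$ would lift to one avoiding $F'$, and $u(F)\le|F'|$. This proves (1).

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that every code with $\sigma>0$, for a problem of girth at least $g\ge3$, satisfies*
$$E\ge\Bigl(\frac{\gamma g}{\Lambda(N/g)}-2\Bigr)\sigma.\tag{2}$$
*If the code is scalar and $\sigma\ge k$ for a positive integer $k$, then also*
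$$E\ge\frac{\gamma gk}{\Lambda(k)}.\tag{3}$$

*Proof.* Take $\gamma=1/(6C)$. Since (2) is trivial when its bracket is negative, we may assume that the code is reduced. Put $W=w([N])$. By Lemma 3, $W\ge\sigma>0$, and the vertices of weight zero do not form a feedback set. So at least $g$ vertices have positive weight, and $N\ge g$.

Apply (1) with $u_i=\lceil Nw_i/W\rceil$ and $t=2N/g$. Every feedback set has $u(F)\ge N\sigma/W$, and $\Lambda(2x)\le3\Lambda(x)$. Therefore
$$\frac{N\sigma}{W}\le\frac{6CN}{g}\Lambda(N/g).$$
Together with $W\le E+2\sigma$, this gives (2).

For a scalar code, $w_i\in\{0,1\}$ and $t=W/g\ge1$. Applying (1) with $u=w$ gives $k\le Ct\Lambda(t)$. Whether $t\le k$ or $t>k$, it follows that $t\ge k/(C\Lambda(k))$. By Lemmas 2 and 3, $3E\ge E+2\sigma\ge gt$, which gives (3). ∎

### B. Query graphs and fences

Our constructions choose the query graph first and the side information afterwards. The query graph comes from a standard greedy argument in the manner of Erdős and Sachs [12].

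**Lemma 4.** *Let $n\ge2$ and $d,h\ge1$ be integers, and let $N\ge(nd)^h$. There is a bipartite graph $B$ with $N$ receivers and at most $3nN/d$ symbols, the symbols being divided into $n$ types, such that:*

1. *each receiver is adjacent to exactly one symbol of each type;*
2. *each symbol has degree at most $d$;*
3. *every cycle contains more than $h$ receivers.*

*Proof.* Take $\lceil2N/d\rceil\le3N/d$ symbols of each type, and add the receivers one at a time. For a new receiver, choose one symbol of each type in turn. In the graph formed by the earlier receivers, this symbol must have degree less than $d$, and distance at least $2h$ from the symbols already chosen for the new receiver.

The degree condition excludes fewer than $N/d$ symbols of the type. At most $(nd)^{h-1}$ symbols lie within distance $2(h-1)$ of a given symbol, so the distance condition excludes at most $(n-1)(nd)^{h-1}<N/d$. A choice therefore exists. Every new cycle contains the new receiver and at least $h$ earlier ones. ∎

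A *fence system of depth $D$* in an undirected graph $T$ assigns to each vertex $j$ a set $Z_j$ of vertices within distance $D$ of $j$, such that $Z_j$ meets every geodesic with $D$ edges that starts at $j$. Its *digraph* has an arc from $j$ to each member of $Z_j$.

Spheres of a common radius form a fence system, but then every arc lies in a cycle of length two. The next theorem removes all short cycles.

**Theorem 2.** *For all $\Delta\ge1$ and $g\ge3$ there is $D=D(\Delta,g)\ge1$ such that every finite graph of maximum degree at most $\Delta$ has a fence system of depth $D$ whose digraph has no loops and has girth at least $g$.*

*Proof.* See the Appendix. ∎

## IV. Vector Linear Coding for Large Girth

For $r\ge1$, let $b_{g,M}(r)$ be the infimum of $\beta/N$ over all problems of girth at least $g$, with any number $N$ of receivers, and all codes of message length $M$ with $r_{\rm avg}\le r$.

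**Theorem 3.** *Let $M\ge1$ and $g\ge3$. For every $\varepsilon>0$ and all sufficiently large $N$, there is a problem with $N$ receivers and girth at least $g$ that has, over every finite field, a linear code of message length $M$ with*
$$|R_i|=M+1\ \text{ for all }i,\qquad\beta\le\varepsilon N.\tag{4}$$
*Moreover,*
$$b_{g,M}(r)=\max\{0,\,1-M(r-1)\},\qquad r\ge1,\tag{5}$$
*and the infimum of the price, over problems of girth at least $g$ and codes of message length $M$, is $1/M$.*

Sections IV-A and IV-B prove this theorem. Section IV-C considers how many receivers are needed.

### A. Converse

Lemma 2 says that the price is at least $1/M$. It also gives $N-\beta\le MN(r_{\rm avg}-1)$, which is the lower bound in (5).

### B. Achievability

*1) The problem.* Put $n=M+1$, $d=\lceil6/\varepsilon\rceil$, $D=D(nd,g)$ and $h=2D$. For $N\ge(nd)^h$, take the graph $B$ of Lemma 4 as the query graph. Every receiver queries $M+1$ symbols, and
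$$\beta\le\frac{3nN}{dM}\le\frac{6N}{d}\le\varepsilon N.$$

Let $T$ be the graph on the receivers in which two are adjacent if they share a symbol. Its maximum degree is at most $nd$. Take the fence system $(Z_j)$ in $T$ given by Theorem 2, and give $\mathbf x_j$ as side information to the receivers in $Z_j$. That is,
$$K_i=\{j:i\in Z_j\}.$$
Then $G$ is the reverse of the digraph of the fence system, so it has girth at least $g$.

*2) The encoder.* We claim that every cycle of $B$ through a receiver $j$ meets $Z_j$. Such a cycle has more than $2D$ receivers. Follow it from $j$ for $2D$ edges. The receivers visited form a path with $D$ edges in $T$. If this path were not a geodesic, its ends would be joined in $B$ by a second path with fewer than $2D$ edges. The two paths would contain a cycle with fewer than $2D$ receivers, which is impossible. So the path is a geodesic, and it meets $Z_j$.

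Write $R_j=\{v_{j,0},\dots,v_{j,M}\}$, and let $B_j$ be $B$ with the receivers in $Z_j\cup\{j\}$ deleted. By the claim, the $M+1$ symbols of $R_j$ lie in distinct components of $B_j$. Let $U_{j,m}$ be the component containing $v_{j,m}$. For each symbol $v$, transmit
$$c_v=\sum_{j\in[N]}\ \sum_{m\in[M]:\ v\in U_{j,m}}x_{j,m}.$$

*3) The decoder.* For each $m\in[M]$, receiver $i$ computes $c_{v_{i,m}}-c_{v_{i,0}}$. Consider the contribution of $\mathbf x_j$ to this difference.

- If $j=i$, it is $x_{i,m}$, because the components $U_{i,0},\dots,U_{i,M}$ are distinct.
- If $i\in Z_j$, the receiver knows $\mathbf x_j$ and subtracts the contribution.
- Otherwise $i$ is a vertex of $B_j$. Then all of $R_i$ lies in one component of $B_j$, and the contribution is zero.

Hence the receiver recovers $\mathbf x_i$, and (4) is proved.

*4) The remaining points.* This code has $E=N/M$ and $\sigma\ge(1-\varepsilon)N$. Letting $\varepsilon\to0$ gives the infimum price $1/M$, and gives (5) for $r\ge1+1/M$.

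For $1<r<1+1/M$, use the code on $N'=\lfloor M(r-1)N\rfloor$ receivers and add $N-N'$ uncoded ones. Then $r_{\rm avg}\le r$ and $\beta\le N-(1-\varepsilon)N'$. Let $N\to\infty$ and then $\varepsilon\to0$. Uncoded transmission covers $r=1$. ∎

**Remark 2.** The optimal schemes of [6] time-share scalar codes, and such schemes cannot give (4) for $M\ge2$ and small $\varepsilon$. Time sharing averages $E$ and $\sigma$, so it preserves the scalar bound $\sigma\le E$ of Lemma 2. At locality $1+1/M$, this forces $\beta\ge(1-1/M)N$.

### C. Dependence of rate on the number of receivers

The depth obtained in Theorem 2 grows very rapidly with $g$ and $\Delta$. With a second extra query we can use a depth that depends on $M$ alone.

**Theorem 4.** *For every $M\ge1$ there is an integer $L$ with the following property. For all $g\ge3$, $N\ge1$ and prime powers $q\ge M+2$, some problem with $N$ receivers and girth at least $g$ has a linear code over $\mathbb F_q$ of message length $M$ with*
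$$|R_i|\le M+2\ \text{ for all }i,\qquad\beta\le18(M+2)\,N^{1-1/(2Lg)}.$$

The second query lets us cancel a message in one chosen direction at each receiver it passes. The next lemma chooses these directions. Its proof is the hat-guessing strategy of Butler, Hajiaghayi, Kleinberg and Leighton [13] for complete bipartite graphs, applied to the two ways of reading a word.

**Lemma 5.** *Let $\Theta$ be a set of $n\ge3$ letters. There are an integer $L=L(n)$ and a map $\varphi$ from non-empty words to letters with the following property. Call $\theta_1\cdots\theta_{2L}$ admissible if $\theta_{t+1}\ne\varphi(\theta_1\cdots\theta_t)$ for $1\le t<2L$. Then no admissible word begins with the reversed second half of an admissible word.*

*Proof.* Let $\psi_1,\dots,\psi_P$ be all the maps $\Theta^{n-1}\to\Theta$, and put $L=n-1+P$. Write a word of length $L$ as $(u,y)$, with $u\in\Theta^{n-1}$ and $y\in\Theta^P$. Call it *good* if $y_p\ne\psi_p(u)$ for all $p$.

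For a given $y$, at most $n-1$ words $u$ make $(u,y)$ good. Indeed, any $n$ distinct words are mapped onto $\Theta$ by some $\psi_p$, which then takes the value $y_p$ on one of them. For each $y$, fix a list $u^{(1)},u^{(2)},\dots$ of these words.

Let $\varphi$ forbid the letter $\psi_p(\theta_1\cdots\theta_{n-1})$ in position $n-1+p$, for each $p\in[P]$. Then the first half of every admissible word is good.

Now write the reversed second half as $(u,y)$. The letters of $y$ occupy positions $L+1,\dots,L+P$, and $u_a$ occupies the later position $2L+1-a$. Let $\varphi$ forbid there the $a$-th letter of $u^{(a)}$, if the list for $y$ has an $a$-th member. In an admissible word, $u$ then differs from every member of the list, so the reversed second half is not good. Define $\varphi$ arbitrarily elsewhere. ∎

*Proof of Theorem 4.* Put $n=M+2$, take $\Theta\subseteq\mathbb F_q$ of size $n$, and let $L,\varphi$ be as in Lemma 5. Put $h=2Lg$. If $N<n^h$, uncoded transmission suffices. Otherwise take $B$ from Lemma 4 with $d=\lfloor N^{1/h}/n\rfloor$, and identify its types with $\Theta$. Then $\beta\le9N/d\le18nN^{1-1/h}$.

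A *route with $t$ steps* is a path $i_0,v_1,i_1,\dots,v_t,i_t$ in $B$ between receivers. Its *word* $\theta_1\cdots\theta_t$ lists the types of $v_1,\dots,v_t$, and consecutive letters of this word differ. Let $Z_j$ be the set of ends of the $2L$-step routes from $j$ with admissible words. Again put $K_i=\{j:i\in Z_j\}$.

*Girth.* A directed cycle of length $m<g$ in $G$, read backwards, gives a closed walk in $B$ made of $m$ admissible routes with $4L$ edges each. At a junction, the outgoing route retraces at most $2L-2$ edges of the incoming one. Otherwise it would retrace $L$ symbols, contrary to Lemma 5.

Cancel the retraced part at every junction. Each route keeps at least four edges. We are left with a non-empty closed walk that never immediately reverses an edge. It contains a cycle with at most $2Lm<h$ receivers, a contradiction.

*Encoding.* Order the symbols of each $R_j$. For $j\in[N]$ and $m\in[M]$, define a vector $\mathbf f=\mathbf f_{j,m}\in\mathbb F_q^\ell$ as follows. It is $1$ on the $m$-th symbol of $R_j$ and $0$ on the rest of $R_j$. Since $h\ge6L$, the ball of radius $4L+1$ about $j$ in $B$ induces a tree, and we extend $\mathbf f$ outwards along this tree.

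Consider a route from $j$ with $t$ steps, $1\le t<2L$, and put $\theta^*=\varphi(\theta_1\cdots\theta_t)$. If $\theta^*\ne\theta_t$, give the symbol of type $\theta$ in $R_{i_t}$ the value
$$f(v_t)\,\frac{\theta-\theta^*}{\theta_t-\theta^*}.$$
If $\theta^*=\theta_t$, give every symbol of $R_{i_t}$ the value $f(v_t)$. Both rules agree with the value already given to $v_t$. Set all remaining entries to zero, and transmit $\mathbf c=\sum_{j,m}x_{j,m}\mathbf f_{j,m}$.

*Decoding.* We claim that, for $i\notin Z_j\cup\{j\}$, the restriction of $\mathbf f_{j,m}$ to $R_i$ is an affine function of the type. If $i$ is fewer than $2L$ steps from $j$, this holds by construction. If it is more than $2L$ steps away, the restriction is zero.

If $i$ is exactly $2L$ steps away, the word of its route is inadmissible, so $\theta_{t+1}=\varphi(\theta_1\cdots\theta_t)$ for some $t$. As $\theta_{t+1}\ne\theta_t$, we get $f(v_{t+1})=0$. This zero propagates along the rest of the route, so the restriction is again zero.

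After subtracting its side information, receiver $i$ therefore sees $(x_{i,1},\dots,x_{i,M},0,0)$ plus an affine function of the type. The last two entries determine that function, and hence $\mathbf x_i$. ∎

**Corollary 1.** *If $3\le g=g(N)=o(\log N)$, there are $N$-receiver problems of girth at least $g$, and vector linear codes for them over any fixed finite field, with locality tending to $1$ and $\beta/N\to0$.*

*Proof.* For each fixed $M$, Theorem 4 gives locality at most $1+2/M$ and $\beta/N\to0$. Let $M$ grow slowly enough with $N$. A linear code over $\mathbb F_{q^e}$ is also a linear code over $\mathbb F_q$, with message length $eM$ and the same rate and locality. ∎

## V. Scalar Coding with $k$ Saved Transmissions

Let $E^*(k,g)$ be the least overhead of a scalar code with $\sigma\ge k$, over all problems of girth at least $g$. Disjoint copies of Example 1 give $E^*(k,g)\le k(g-2)$. The next construction improves on this. For $t=1$, its digraph is essentially the point–line construction of [9], applied to a bipartite graph of large girth.

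**Lemma 6.** *Let $H$ be a simple bipartite graph with $m$ edges, $\nu$ vertices and no cycle of length at most $h$, and let $t\ge1$. There is a problem with $tm$ receivers and girth at least $t(h+1)/2$ that has, over every finite field, a scalar linear code with $\sigma=m-\nu$ and $r_i=2$ for all $i$.*

*Proof.* Replace each edge $ab$ of $H$, with $a$ on the left side, by a path of $t$ edges directed from $a$ to $b$. The $\nu+(t-1)m$ vertices of the resulting graph are the symbols. Its $tm$ edges are the receivers, and each queries its two ends.

If $e$ is not the last edge of its path, let $U_e$ consist of the head of $e$. If $e$ is the last edge of the path from $a$ to $b$, let $U_e$ consist of $b$ and all vertices of the other paths that end at $b$. In both cases $U_e$ contains the head of $e$ but not its tail.

Transmit $c_v=\sum_{e:\,v\in U_e}x_e$, and give $x_e$ to every other edge with exactly one end in $U_e$. Each receiver decodes from the difference of its two symbols.

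In the first case above, only the next edge of the path knows $x_e$. In the second, $x_e$ is known exactly to the first edges of the paths from $a'$ to $b'$ for which $a'b$ is an edge of $H$, $a'\ne a$ and $b'\ne b$.

A directed cycle of $G$, read backwards, thus traverses whole paths $a_1b_1,\dots,a_pb_p$, where $a_1b_1a_2b_2\cdots a_pb_pa_1$ is a closed walk in $H$ that never immediately reverses an edge. Hence $2p\ge h+1$, and the directed cycle has length $tp\ge t(h+1)/2$. ∎

**Example 2.** The Tutte 12-cage is bipartite, with 126 vertices, 189 edges and girth 12. Taking $t=1$ gives a problem of girth at least 6 in which 189 receivers are served by 126 transmissions at locality 2. The price is 3, against 4 for the directed 6-cycle.

We can now state the main result of this section.

**Theorem 5.** *For all $k\ge1$ and $g\ge3$,*
$$\max\Bigl\{k,\ \frac{\gamma gk}{\Lambda(k)}\Bigr\}\ \le\ E^*(k,g)\ \le\ 2k+\frac{19gk}{\log(2k)}.\tag{6}$$
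*If $k\to\infty$ and $g=o(\log k)$, then $E^*(k,g)=(1+o(1))k$. Both upper bounds are achieved by linear codes of locality 2 over every finite field.*

*Proof.* *Converse:* Apply Lemma 2 with $M=1$, and (3).

*Achievability:* If $\log(2k)\le19$, then $k$ disjoint copies of Example 1 satisfy (6). Assume that $\log(2k)>19$.

Take $n=2$ and $h\ge2$ in Lemma 4, and regard its receivers as edges. For every $m\ge(2d)^h$, this gives a simple bipartite graph with $m$ edges, at most $6m/d$ vertices and no cycle of length at most $h$. Lemma 6 turns it into a code with $E=tm$ and $\sigma\ge(1-6/d)m$. Choose
$$d=12,\qquad m=2k,\qquad h=\lfloor\log_{24}(2k)\rfloor,\qquad t=\lceil2g/(h+1)\rceil.$$
Then the girth is at least $g$, the saving is at least $k$, and
$$E\le2k+\frac{4gk}{\log_{24}(2k)}\le2k+\frac{19gk}{\log(2k)}.$$
Since $t\le g$, this construction uses at most $2gk$ receivers.

If $g=o(\log k)$, take instead $t=1$, $h=2g$ and $d=\lfloor k^{1/(2g)}/2\rfloor$, so that $d\to\infty$. With $m=\lceil k/(1-6/d)\rceil$, we obtain $\sigma\ge k$ and $E=m=(1+o(1))k$. ∎

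Finally, let $\pi(N,g)$ be the infimum of the price over all $N$-receiver problems of girth at least $g$ and all codes with $\sigma>0$, of any message length.

**Corollary 2.** *For $3\le g\le N$,*
$$\frac{\gamma g}{\Lambda(N/g)}-2\ \le\ \pi(N,g)\ \le\ \frac{57g}{\log(2N/g)}+2.$$
*As $N\to\infty$, we have $\pi(N,g)\to0$ if $g=o(\log N)$, and $\pi(N,g)\to\infty$ if $g/(\log N\log\log N)\to\infty$.*

*Proof.* The lower bound is (2), and it implies the second limit. The first limit follows from Corollary 1.

For the upper bound, use the construction for (6) with $k=\max\{1,\lfloor N/(2g)\rfloor\}$. It has at most $N$ receivers, and we add uncoded ones to reach $N$. Its price is at most $2+19g/\log(2k)$, and $(2k)^3\ge8k\ge2N/g$. ∎

**Remark 3.** The results of [6], [7] are exact for each problem of min-rank $N-1$ under scalar linear coding, where the price is $g-2$. Theorem 5 shows how far this price can fall as the saving $k$ grows. Up to a factor $O(\log\log k)$, the least scalar price is $1+g/\log k$.

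## Appendix: Proof of Theorem 2

We prove a stronger statement, in which a cycle may make a short jump after each arc. For a fence system $(Z_j)$ and an integer $s\ge0$, an *$s$-chain of length $m\ge1$* is a cyclic sequence of pairs $(j_1,i_1),\dots,(j_m,i_m)$ with
$$i_b\in Z_{j_b},\qquad\operatorname{dist}(i_b,j_{b+1})\le s\qquad\text{for all }b\pmod m.$$
The $0$-chains are the closed directed walks of the digraph, including its loops.

**Claim.** *Fix $\Delta$. For all integers $t,s\ge0$ there is $D_t(s)$ such that every finite graph of maximum degree at most $\Delta$ has a fence system of depth $D_t(s)$ with no $s$-chain of length less than $2^t$.*

Theorem 2 follows on taking $s=0$ and $2^t\ge g$. We prove the claim by induction on $t$, for all $s$ at once. For $t=0$, take $Z_j=\{j\}$ and $D_0(s)=0$.

Assume the claim for $t$, and fix $s$. The plan is to colour the vertices and let each colour use fences on a scale far larger than all lower colours. In a short chain, the highest colour must then occur at least $2^t$ times. A small change to the fences prevents it from occurring twice in succession.

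*1) Colours and scales.* Colour the vertices greedily with colours $1,\dots,p$ so that distinct vertices of the same colour are at distance greater than $4s+1$. The number $p$ can be chosen to depend only on $\Delta$ and $s$. Put $e_0=0$ and, for $a=1,\dots,p$,
$$s_a=2s+1+2^{t+1}(s+e_{a-1}),\qquad e_a=e_{a-1}+D_t(s_a)+2s+1.$$
For each $a$, the induction hypothesis gives a fence system $(Z^a_j)$ of depth $D_t(s_a)$ with no $s_a$-chain of length less than $2^t$.

*2) The new fences.* For a vertex $j$ of colour $a$, let $Z_j$ consist of the vertices $i$ such that

- $i$ is within distance $2s+1$ of some member of $Z^a_j$, and
- $i$ is at distance greater than $s$ from every vertex of colour $a$.

Every member of $Z_j$ is within distance $e_a$ of $j$. We check that $(Z_j)$ is a fence system of depth $D_{t+1}(s):=e_p$.

A geodesic with $e_p$ edges from $j$ meets $Z^a_j$ at a vertex $y$ within its first $D_t(s_a)$ edges. Let $y'$ be the vertex $2s+1$ edges further along it, so that $\operatorname{dist}(y,y')=2s+1$. Both $y$ and $y'$ satisfy the first condition.

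Suppose that each of them is within distance $s$ of a vertex of colour $a$. Those two vertices are within distance $4s+1$ of each other, so they coincide. This gives $\operatorname{dist}(y,y')\le2s$, a contradiction. Hence $y$ or $y'$ lies in $Z_j$.

*3) There is no short chain.* Suppose that $(Z_j)$ has an $s$-chain of length $m<2^{t+1}$. Let $a$ be the highest colour among $j_1,\dots,j_m$, and call an index $b$ *major* if $j_b$ has colour $a$.

If $b$ is major, then $j_{b+1}$ is within distance $s$ of $i_b\in Z_{j_b}$. By the second condition, $j_{b+1}$ does not have colour $a$. So the successor of a major index is never major, and the number $m'$ of major indices satisfies
$$1\le m'\le m/2<2^t.$$

For each major $b$, choose $i'_b\in Z^a_{j_b}$ within distance $2s+1$ of $i_b$. Let $b^+$ be the next major index in cyclic order, which is $b$ itself if $m'=1$. Each pair strictly between $b$ and $b^+$ starts at a vertex of colour less than $a$, so its two vertices are within distance $e_{a-1}$. The triangle inequality gives
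$$\operatorname{dist}(i'_b,j_{b^+})\le2s+1+m(s+e_{a-1})\le s_a.$$
Thus the pairs $(j_b,i'_b)$, for major $b$, form an $s_a$-chain of length $m'<2^t$ in $(Z^a_j)$. This contradicts the choice of that system and completes the induction. ∎
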